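# A classical algorithm for randomly sparsified neural tangent kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zlokapa, Neven and Lloyd proposed to train a wide and deep neural network on $n$ examples by keeping a few randomly placed entries in each row of its neural tangent kernel and inverting the result on a quantum computer. We ask how much of the hardness of sparse matrix inversion survives when the sparsity pattern is random. For every dataset and every kernel, we show that a small, freshly sparsified subsample gives nearly the same prediction. This yields a classical algorithm that is polynomial in the sparsity, the condition number, the inverse precision and $\log n$, although the matrix has full rank. The algorithm reads kernel entries that the sparsification discarded, and it must: with access to the retained entries alone, classical algorithms need $\sqrt n/\mathrm{polylog}\,n$ queries on instances that the quantum algorithm solves in polylogarithmic time. Finally, if the pattern may favor some entries by a factor $r$, then reading $r\,\mathrm{polylog}\,n$ examples is classically sufficient, and $r^{1-\varepsilon}$ can be necessary for any fixed $\varepsilon>0$.

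---

Exponential speedups in quantum linear algebra are usually sought among sparse matrices of high rank. Low-rank problems have classical algorithms whose cost is polynomial in the Frobenius norm [1, 2], whereas sparse matrix inversion is BQP-complete [3]. The general classical methods for applying a polynomial of degree $q$ to an $s$-sparse matrix take time $s^{O(q)}$ [4, 5], and Montanaro and Shao proved that exponential growth in $q$ is necessary in the worst case [5].

Zlokapa, Neven and Lloyd [6] brought deep learning into this setting. The mean output of a trained wide network is obtained by inverting its *neural tangent kernel* (NTK) [7]. Since the NTK is dense, they keep its diagonal and a pseudorandom set of about $\log n$ entries per row, and pass this *sparsified* NTK to a quantum linear systems algorithm. Beyond a depth $L_{\rm conv}$, the kernel is so close to the identity [6, 8] that the prediction is essentially a sample mean. At smaller depths, such as that of their convolutional experiment, the inversion matters, and the cited classical algorithms give no polylogarithmic bound.

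The resulting linear system is neither a worst-case instance nor a random one. Its entries come from an arbitrary dataset, but their positions are drawn at random afterwards. We ask whether such a system is still hard, and how strongly the pattern must depend on the data for a quantum advantage to appear.

Our main result is a classical algorithm for these systems with cost polynomial in all the parameters that govern the quantum algorithm. It assumes nothing about the data distribution, architecture, depth, rank or definiteness. A uniformly random pattern therefore permits no superpolynomial speedup. Two lower bounds show where the hardness remains. First, the discarded entries are indispensable, even though the answer does not depend on them: relative to the oracles of the quantum linear solver, the speedup is exponential. Second, when the pattern favors large kernel entries by a factor $r$, the linear dependence of our sample size on $r$ has the optimal exponent.

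The analysis treats expectations as polynomials in the reciprocal of the system size. This idea comes from Zhandry's small-range distributions [9] and from the approach to strong convergence of Chen, Garza-Vargas, Tropp and van Handel [10]. The closest earlier limits on quantum speedups are those of Chailloux [11] and Ben-David et al. [12] for symmetric functions and graph properties. They bound the number of queries by simulating the quantum algorithm exhaustively, and so give no comparable bound on time. Random sparsification of kernels goes back to Achlioptas, McSherry and Schölkopf [13], who compare the sparsified matrix with its mean. Our algorithm also works when the two are far apart.

## Neural Tangent Kernel Framework

Consider a training set $\{(\mathbf x_i,y_i)\}_{i=1}^n$ of unit vectors with labels $\pm1$, and a test point $\mathbf x_*$. Let $K$ be the NTK matrix and $\mathbf k_*$ the vector of kernel values between the test point and the training set, scaled so that all entries lie in $[-1,1]$. Before sparsifying, Ref. [6] may shrink the off-diagonal entries by a factor $\gamma$, or zero those that are small or that join different classes. We write $W$ for the matrix after any such entrywise changes.

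The sparsified NTK $\tilde K$ keeps the diagonal of $W$ and retains each pair $\{i,j\}$ independently with probability $sh_{ij}/n$, where
$$
0\le h_{ij}=h_{ji}\le r,\qquad \frac1n\sum_j h_{ij}\le 1. \tag{1}
$$
The weight $h_{ij}$ may be any known function of the two examples and their indices. We call $s$ the *sparsity* and $r$ the *selectivity*. The *uniform* pattern has $h\equiv1$ and $r=1$. Sampling only among entries above a threshold has selectivity $r$ if at most a $1/r$ fraction of each row passes it. The row-by-row sampling used in Ref. [6], and pseudorandom patterns, are treated in Section III B of the Supplementary Information.

The predicted label is the sign of
$$
F:=\frac1n\,\mathbf k_*^T\tilde K^{-1}\mathbf y. \tag{2}
$$
The quantum algorithm measures the overlap $\omega$ between the unit vectors along $\mathbf k_*$ and $\tilde K^{-1}\mathbf y$. Its polylogarithmic running time requires $s$, $1/|\omega|$ and the condition number to be polylogarithmic. We write $\kappa$ for an upper bound on $\|\tilde K^{-1}\|$. When the largest diagonal entry is $1$, any bound on the condition number is such a bound.

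## Classical algorithm

The algorithm builds a *miniature* of the linear system. It samples $N$ examples and draws a new pattern on them with the same sparsity $s$. Drawing a new pattern is essential, since a small random principal submatrix of $\tilde K$ is typically diagonal.

> **Algorithm 1.** Estimating the output of the sparsified NTK.
>
> 1. Set $\ell=\lceil\log_2(4\kappa/\epsilon)\rceil$, $\tau=2\kappa\ell$, $q=\lceil C_2\tau(\tau+s+\log n)\rceil$ and $N=\lceil C_3\,rq^4\tau^2/\epsilon^2\rceil$, where $C_2,C_3$ are absolute constants.
> 2. Draw a list $I$ of $N$ distinct examples uniformly at random.
> 3. Form the $N\times N$ matrix $\tilde K_N$ by restricting $W$ to $I$, keeping the diagonal, and retaining each pair independently with probability $sh_{ij}/N$.
> 4. Let $P$ be the Taylor polynomial of degree $q-1$ at $0$ of
> $$f(x)=\frac1{\tau x}\left[1-\left(\frac{\sin2\kappa x}{2\kappa x}\right)^{\ell}\right].$$
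> 5. Output $\frac{\tau}{N}\,(\mathbf k_*)_I^T\,P(\tilde K_N)\,\mathbf y_I$.
>
> If $n<C_3N\tau^2/\epsilon^2$, apply step 5 to the whole training set and $\tilde K$ itself, with $n$ in place of $N$.

The output estimates $F$ within $\epsilon\|\mathbf k_*\|/\sqrt n$ after reading
$$
r\cdot\mathrm{poly}(s,\kappa,1/\epsilon,\log n)
$$
examples, and the running time obeys the same bound with $r^2$ in place of $r$ (Theorem III.1). Taking $\epsilon$ of order $|\omega|/(s+\log n)$ recovers the label (Corollary III.2). No condition on post-selection is needed.

The miniature does not resemble the original system on the scale explored by $P$. A polynomial of degree $q$ involves walks of length $q$, and a comparison of the neighborhoods they visit would require $N$ exponential in $q$. Instead, we show that the first two moments of the output are polynomials in $1/N$ of degree at most $2q$. They are bounded at all sufficiently large sizes because $f$ is bounded, and a bounded polynomial of low degree changes little between $1/N$ and $1/n$. The same argument applies to other functions of $\tilde K$, including the real and imaginary parts of $e^{it\tilde K}$ (Theorem II.5).

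## Lower bounds

Both lower bounds use the NTK of the fully-connected network of Ref. [6], at any fixed depth and with any normalized activation satisfying Assumption I.3. Normalized erf and ReLU are examples. The sparsity is a power of $\log n$, and the instances meet the quantum algorithm's conditions on separability, conditioning, post-selection and readout. These are query bounds: nothing is precomputed except the pattern.

### Access to the retained entries

The quantum algorithm uses only the entries of $\tilde K$, $\mathbf y$ and $\mathbf k_*$. With this access, a classical algorithm needs $\Omega(\sqrt n/s)$ queries, even for a uniform pattern and i.i.d. examples (Theorem IV.3).

In the hard distribution, each example has a hidden sign and belongs to one of about $\log n$ groups arranged in a line. Kernel entries between neighboring groups are slightly correlated with the product of the signs. Matrix inversion accumulates this correlation from one end of the line to the other. A classical algorithm sees only a forest, as in the glued-trees problem [14], and along a forest the correlation decays exponentially, as in broadcasting on trees [15].

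### Selective sparsity patterns

Suppose now that the classical algorithm may also read the examples, and that the pattern samples among kernel entries above a threshold. For every fixed $\varepsilon>0$, selectivity $r$ can force $r^{1-\varepsilon}$ classical queries (Theorem IV.4). The proof encodes Forrelation [16] in a clock graph, following Ref. [5], and realizes the graph as the large entries of an NTK. Together with Algorithm 1, this shows that selectivity $r=n^a$, for $0<a<1$, gives classical query exponent exactly $a$ among instances that the quantum algorithm solves in polylogarithmic time.

## Outlook

A superpolynomial speedup from the sparsified NTK requires a pattern of more than polylogarithmic selectivity. Nearest-neighbor patterns are natural candidates, and the cost of finding them should then enter the comparison. Generating one row by rejection sampling takes about $sr$ kernel evaluations, which is already the number of examples read by Algorithm 1, up to polylogarithmic factors.

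Our bounds leave room for a large polynomial speedup. Up to logarithms of $\kappa/\epsilon$, the miniature has size $r\kappa^6(\kappa+s+\log n)^4/\epsilon^2$, and we do not claim that these exponents are optimal or practical. We also do not know whether the running time can be made linear in $r$.

---

# Supplementary information

## I. Properties of the sparsified NTK

### A. Preliminaries

In Sections II and III, $W\in[-1,1]^{n\times n}$ is any symmetric matrix, $\mathbf k_*=(k_1,\dots,k_n)$ is any real vector, and $\mathbf y\in\{\pm1\}^n$. The weights $h$ satisfy Eq. (1), with $s,r\ge1$ and $sr\le n$. All of these are fixed before the pattern is drawn. Put $\bar k=\|\mathbf k_*\|/\sqrt n$.

Time counts arithmetic operations and evaluations of entries of $W$, $h$ and $\mathbf k_*$ on examples already read. Matrix norms are operator norms, and the *degree* of a row is its number of retained off-diagonal entries.

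**Definition I.1 (Miniature).** For an integer $M$ with $sr\le M\le n$, let $I=(I_1,\dots,I_M)$ be a uniformly random list of distinct indices. Obtain $\tilde K_M$ from $(W_{I_aI_b})_{a,b}$ by keeping the diagonal and retaining each pair independently with probability $sh_{I_aI_b}/M$. For a real function $f$, let
$$F_M[f]=\frac1M(\mathbf k_*)_I^T\,f(\tilde K_M)\,\mathbf y_I .$$

At $M=n$ this is the original system in a random order, so we identify $F_n[f]$ with $\frac1n\mathbf k_*^Tf(\tilde K)\mathbf y$.

**Definition I.2 (Quantum efficiency).** A family of instances with $|k_i|\le1$ is *quantum-efficient* if the maximum degree, $\|\tilde K^{-1}\|$ and $1/|F|$ are all $O(\mathrm{polylog}\,n)$.

Such instances satisfy the requirements of the algorithm of Ref. [6]. Indeed, $\|\tilde K\|$ is at most one plus the maximum degree. Post-selection of the state $|k_*\rangle$ succeeds with probability $\bar k^2\ge F^2/\|\tilde K^{-1}\|^2$. The overlap satisfies $|\omega|\ge|F|/\|\tilde K^{-1}\|$.

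The following assumption is used only for the lower bounds.

**Assumption I.3.** The depth $L$ is fixed. For a standard Gaussian $X$, the activation satisfies $\mathbb E\sigma(X)=0$, $\mathbb E\sigma(X)^2=1$ and $\mathbb E\sigma'(X)^2<\infty$, and its coefficient of nonlinearity $\mu=1-(\mathbb E X\sigma(X))^2$ is less than $1$.

The dual activation is then $\hat\sigma(\rho)=\sum_{j\ge1}a_j^2\rho^j$ with $a_1^2=1-\mu$. As a function of the inner product, the NTK is given by $\Theta_0(\rho)=\rho$ and
$$\Theta_l=\hat\sigma^{(l)}+\Theta_{l-1}\cdot\hat\sigma'(\hat\sigma^{(l-1)}),$$
where $\hat\sigma^{(l)}$ is the $l$-fold composition [7, 8]. By induction,
$$
\hat k(\rho):=\frac{\Theta_L(\rho)}{\Theta_L(1)}=\sum_{j\ge1}\beta_j\rho^j,\qquad\beta_j\ge0,\qquad\sum_j\beta_j=1,\qquad\beta_1=\frac{(L+1)(1-\mu)^L}{\Theta_L(1)}>0. \tag{S1}
$$
Thus $\hat k$ is continuous on $[-1,1]$, analytic in the interior and strictly increasing on $[0,1]$.

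### B. Standard inequalities

**(a) Exponential moments.** If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^X\le e^{2\mathbb EX}$. The same bound holds for a sum sampled without replacement from a population in $[0,1]$ [17, Theorem 4].

**(b) Convex concentration.** A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ [18, Theorem 6.10].

**(c) Markov's polynomial inequality.** A polynomial of degree at most $p$ that is bounded in absolute value by $S$ on $[0,a]$ has derivative bounded by $2p^2S/a$ there.

**(d) Disjoint samples.** For $2N\le n$, the Kneser graph on $N$-subsets of $[n]$ has eigenvalues $(-1)^j\binom{n-N-j}{N-j}$, $0\le j\le N$, with $j=0$ belonging to the constants [19, Section 9.4]. Hence a uniformly random pair of disjoint $N$-subsets $I,I'$ satisfies, for every real function $\phi$,
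$$|\mathrm{Cov}(\phi(I),\phi(I'))|\le\frac N{n-N}\mathrm{Var}\,\phi(I).$$

**(e) Matrix Bernstein inequality.** If $X_j$ are independent centered symmetric $n\times n$ matrices with $\|X_j\|\le B$ and $\|\sum_j\mathbb EX_j^2\|\le v$, then $\Pr[\|\sum_jX_j\|>x]\le2n\exp(-x^2/(2v+2Bx/3))$ [20].

## II. Approximation by a miniature

Throughout this section, $\tau\ge1$ and $f$ is a smooth real function with
$$\sup_{x\in\mathbb R}|f^{(j)}(x)|\le\tau^j\quad\text{for all }j\ge0. \tag{S2}$$
We set $q=\lceil C_2\tau(\tau+s+\log n)\rceil$ for a sufficiently large absolute constant $C_2$, and let $P$ be the Taylor polynomial of $f$ at $0$ of degree $q-1$.

### A. Bounding the output

Since $P$ grows rapidly far from the origin, we first need high moments of the norm of the miniature.

**Lemma II.1 (Norm of the miniature).** There is an absolute constant $C_1$ such that, for $p\ge2$, $psr\le M\le n$ and every $i$,
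$$\mathbb E\big[\|\tilde K_M\|^p\mid I_1=i\big]^{1/p}\le C_1(s+\log n+\sqrt p).$$

*Proof.* Condition throughout on $I_1=i$, and put $\theta=M/(sr)\ge p$. Given $I$, every expected degree is at most
$$\Delta:=\max_{j\in[n]}\ \frac1\theta\sum_{b=1}^M\frac{h_{jI_b}}r .$$
The summands lie in $[0,1]$. Those with $b\ge2$ are sampled without replacement, and their total has mean at most $(M-1)n/(r(n-1))\le\theta s$. By (a) and a union bound, $\Pr[\Delta>1+2s+x]\le ne^{-\theta x}$. Therefore
$$\|\Delta\|_{L^p}\le1+2s+(\log n+p)/\theta\le2+2s+\log n .$$

Given $I$, Jensen's inequality and (a) bound the expected maximum degree by $\log n+2\Delta$. Thus $\mathbb E[\|\tilde K_M\|\mid I]\le1+\log n+2\Delta$. Also, $\|\tilde K_M\|$ is a convex $\sqrt2$-Lipschitz function of the retention indicators. By (b), it exceeds its conditional mean by more than $x$ with probability at most $e^{-x^2/4}$, so the positive part of the excess has $L^p$ norm $O(\sqrt p)$. Minkowski's inequality gives the claim. ∎

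**Lemma II.2 (Truncation).** If $2qsr\le M\le n$, then
$$\mathbb E(F_M[f]-F_M[P])^2\le4^{-q}\bar k^2\qquad\text{and}\qquad\mathbb EF_M[P]^2\le4\bar k^2 .$$

*Proof.* For any function $\varphi$, the Cauchy–Schwarz inequality and exchangeability of the sample give
$$\mathbb EF_M[\varphi]^2\le\mathbb E\Big[\frac1M\sum_ak_{I_a}^2\,\|\varphi(\tilde K_M)\|^2\Big]=\mathbb E\big[k_{I_1}^2\|\varphi(\tilde K_M)\|^2\big].$$
For $\varphi=f$ this is at most $\bar k^2$. For $\varphi=f-P$, Taylor's theorem gives
$$|f(x)-P(x)|\le(e\tau|x|/q)^q. \tag{S3}$$
Lemma II.1 with $p=2q$ then bounds the expectation by
$$\bar k^2\big[e\tau C_1(s+\log n+\sqrt{2q})/q\big]^{2q}.$$
The bracket is at most $1/2$ for large $C_2$, because $\tau(s+\log n)/q\le1/C_2$ and $\tau^2/q\le1/C_2$. The second claim follows from the triangle inequality in $L^2$. ∎

### B. Dependence on the size

**Lemma II.3 (Moments are polynomials).** Suppose $n\ge2q$. There are real polynomials $m_1,m_2,m_{11}$ of degree at most $2q$ such that, for $\max(sr,2q)\le M\le n$,
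$$\mathbb EF_M[P]=m_1(1/M),\qquad\mathbb EF_M[P]^2=m_2(1/M).$$
If also $2M\le n$, build two miniatures, with independent coins, on the two halves of a random list of $2M$ distinct indices. Their outputs satisfy
$$\mathbb E\,F_M[P]F_M'[P]=m_{11}(1/M).$$
Moreover, $m_2(0)=m_{11}(0)$.

*Proof.* For $c\in\{1,2\}$, expand $F_M[P]^c$ as a sum over $c$-tuples of walks in $[M]$. Each walk has fewer than $q$ steps, and steps may stay in place. Group the tuples by their *shape* $H$, which records the lengths of the walks and which positions coincide. Let $H$ have $v$ distinct vertices and $e$ distinct edges, not counting loops.

For an injection of the vertices of $H$ into $[n]$, multiply the following factors:

- for each walk, the coefficient of $P$ indexed by its length, the entry of $\mathbf k_*$ at its start, and the label at its end;
- for each step, the corresponding entry of $W$;
- for each distinct non-loop edge $\{i,j\}$, one factor $sh_{ij}$.

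Let $t(H)$ be the average of this product over all injections. It does not depend on $M$. There are $M(M-1)\cdots(M-v+1)$ tuples of shape $H$, and $I$ restricts to a uniform injection on each. With $x=1/M$, the shape therefore contributes
$$t(H)\,x^{e+c-v}\prod_{j=1}^{v-1}(1-jx). \tag{S4}$$
The graph of $H$ has at most $c$ components. Hence $e+c-v\ge0$, with equality exactly when it is a forest with $c$ components. So (S4) is a polynomial of degree at most $e+c-1\le2q$. Summing over shapes defines $m_1$ and $m_2$.

For two disjoint miniatures, a pair of single-walk shapes $H,H'$ contributes
$$t(H\sqcup H')\,x^{e+1-v}\,x^{e'+1-v'}\prod_{j=1}^{v-1}(1-jx)\prod_{j=1}^{v'-1}(1-jx).$$
Summing defines $m_{11}$. At $x=0$, both $m_2$ and $m_{11}$ equal the sum of $t(H\sqcup H')$ over ordered pairs of single-walk shapes whose graphs are trees. ∎

The next lemma is the interpolation step of the polynomial method [9, 10], in the form needed for a finite range of sizes.

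**Lemma II.4 (Interpolation).** Let $m$ be a polynomial of degree at most $p$, and let $M_0\ge4p^2$ and $N\ge4p^2M_0$ be integers. If $|m(1/M)|\le B$ for all integers $M_0\le M\le N$, then
$$|m(x)-m(0)|\le4p^2M_0Bx\qquad\text{for }0\le x\le1/M_0 .$$

*Proof.* Let $S$ be the maximum of $|m|$ on $[0,1/M_0]$. By (c), $|m'|\le2p^2M_0S$ on this interval. Every point of the interval is within $\max(1/N,1/M_0^2)\le1/(4p^2M_0)$ of a node $1/M$. Thus $S\le B+S/2$, so $S\le2B$, and the derivative bound gives the claim. ∎

### C. Convergence to the full system

**Theorem II.5 (Convergence of the miniature).** If $300\,rq^4\le N\le n/2$ and the miniature is drawn independently of the original pattern, then
$$\mathbb E\big(F_N[P]-F_n[P]\big)^2\le C\,\bar k^2\left(\frac{rq^4}N+\frac Nn\right)$$
for an absolute constant $C$. The same bound holds with $f$ in place of $P$.

*Proof.* Rescale so that $\bar k=1$. Set $M_0=\lceil16rq^2\rceil$ and $\eta=rq^4/N$. Since $s\le q$, we have $M_0\ge2qsr$. By Lemma II.2 and Cauchy–Schwarz, each of $m_1,m_2,m_{11}$ is bounded by $4$ at $1/M$ for $M_0\le M\le N$. Lemma II.4 with $p=2q$ shows that each varies by $O(\eta)$ on $[0,1/N]$, an interval containing $1/n$. Using independence, and then $m_2(0)=m_{11}(0)$,
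$$
\begin{aligned}
\mathbb E(F_N[P]-F_n[P])^2&=m_2(1/N)+m_2(1/n)-2m_1(1/N)\,m_1(1/n)\\
&=2\big[m_2(0)-m_1(0)^2\big]+O(\eta)\\
&=2\big[m_{11}(1/N)-m_1(1/N)^2\big]+O(\eta).
\end{aligned}
$$
The function $\phi(I)=\mathbb E[F_N[P]\mid I]$ depends only on the set of sampled indices and has variance at most $4$. The last bracket is its covariance on two disjoint samples, which is at most $8N/n$ by (d). The statement for $f$ follows from Lemma II.2 and $4^{-q}\le1/n$. ∎

## III. Classical algorithm

### A. Inversion and readout

**Theorem III.1 (Classical estimation).** Let $\kappa\ge1$ and $0<\epsilon\le1$. Algorithm 1 reads $r\cdot\mathrm{poly}(s,\kappa,1/\epsilon,\log n)$ examples and takes time $r^2\cdot\mathrm{poly}(s,\kappa,1/\epsilon,\log n)$. Except with probability $0.02$ over the pattern and the algorithm's coins, its output $\hat F$ satisfies
$$\|\tilde K^{-1}\|\le\kappa\quad\Longrightarrow\quad|\hat F-F|\le\epsilon\bar k .$$

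*Proof.* Let $Z$ be a sum of $\ell$ independent uniform variables on $[-2\kappa,2\kappa]$, so that $|Z|\le\tau$. The function in step 4 is
$$f(x)=\frac{1-\mathbb E\cos(Zx)}{\tau x}=\frac1\tau\,\mathbb E\int_0^{|Z|}\sin(tx)\,dt,$$
and hence satisfies (S2). For $|x|\ge1/\kappa$, its definition gives $|\tau f(x)-1/x|\le\kappa2^{-\ell}\le\epsilon/4$.

Put $\Lambda=3s+\log n+6$. By (a) and a union bound on the degrees, $\|\tilde K\|\le\Lambda$ except with probability $e^{-5}<0.01$. For $|x|\le\Lambda$ and large $C_2$, Eq. (S3) gives
$$\tau|f(x)-P(x)|\le\tau2^{-q}\le2^{-\tau}\le\epsilon/4 .$$
So whenever $\|\tilde K\|\le\Lambda$ and $\|\tilde K^{-1}\|\le\kappa$,
$$|\tau F_n[P]-F|\le\epsilon\bar k/2 . \tag{S5}$$

If $n<C_3N\tau^2/\epsilon^2$, the output is $\tau F_n[P]$ and the error bound follows. Otherwise Theorem II.5 gives
$$\mathbb E(\hat F-\tau F_n[P])^2\le2C\epsilon^2\bar k^2/C_3 .$$
For large $C_3$, Chebyshev's inequality bounds this difference by $\epsilon\bar k/2$ except with probability $0.01$.

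In both cases the matrix has dimension $O(rq^4\tau^4/\epsilon^4)$. The algorithm forms it, computes the coefficients of $P$ from the sine series, and performs fewer than $q$ matrix–vector products. This gives the stated costs. ∎

**Corollary III.2 (Classification).** Given $\kappa$ and $\omega_0\in(0,1]$, there is a classical algorithm with time $r^2\,\mathrm{poly}(s,\kappa,1/\omega_0,\log n)$ that, except with probability $0.02$, outputs $\mathrm{sign}\,F$ whenever $\|\tilde K^{-1}\|\le\kappa$ and $|\omega|\ge\omega_0$.

*Proof.* On the event $\|\tilde K\|\le\Lambda$ used above, $\|\tilde K^{-1}\mathbf y\|\ge\sqrt n/\Lambda$. Hence $|F|\ge\omega_0\bar k/\Lambda$. Take $\epsilon=\omega_0/(2\Lambda)$. ∎

### B. Extensions to other sparsity patterns

*Pseudorandom patterns.* Suppose the retention indicators of the original pattern are only $2q$-wise independent. The first two moments of $F_n[P]$ are unchanged, so Theorem II.5 still holds for $P$. Equation (S5) is deterministic. Theorem III.1 and Corollary III.2 therefore hold under the additional promise that no degree exceeds $\Lambda-1$.

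*Row-by-row sampling.* Ref. [6] chooses $s$ columns for each row, discards those below the diagonal, and reflects. Take the choices to be independent and uniform, and define the miniature by the same procedure on the sampled indices, in their original order. Theorem III.1 and Corollary III.2 hold with $r=1$ after the following two changes.

First, the strictly upper triangular part of $\tilde K_M$ has at most $s$ entries per row. Each of its column counts is dominated by a $\mathrm{Bin}(Ms,1/M)$ variable, so by (a) the largest exceeds $2s+\log n+x$ with probability at most $e^{-x}$. In particular, $\|\tilde K\|\le\Lambda$ still fails with probability at most $e^{-5}$. The squared norm of a matrix is at most the product of its largest absolute row and column sums. Lemma II.1 thus holds with $\sqrt{sp}$ in place of $\sqrt p$, and Lemma II.2 holds with $q=\lceil C_2\tau(s\tau+\log n)\rceil$.

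Second, a row draws $e$ prescribed columns with probability
$$\sum_{j=0}^e(-1)^j\binom ej(1-jx)^s,\qquad x=1/M.$$
This polynomial has degree at most $s$ and is divisible by $x^e$. For each injection in Lemma II.3, the product of these polynomials over the rows replaces the product of edge probabilities. The lemma follows as before, with degrees at most $4qs$. Theorem II.5 and the choice of $N$ then hold with $(2qs)^4$ in place of $q^4$.

## IV. Lower bounds

In this section $\hat k$ is the kernel (S1),
$$W_{ii}=1,\qquad W_{ij}=\gamma\hat k(\mathbf x_i\cdot\mathbf x_j)\ \ (i\ne j),\qquad k_i=\hat k(\mathbf x_*\cdot\mathbf x_i),$$
and constants may depend on $\hat k$. The separability of the data is $\delta=1-\max_{i\ne j}|\mathbf x_i\cdot\mathbf x_j|$.

A *row query* at $i$ returns $y_i$, $k_i$, and the positions and values of all retained entries in row $i$. It is at least as informative as a classical call to any oracle used by the quantum linear solver.

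### A. Two estimates

**Lemma IV.1 (Fluctuations).** Fix the data and let $s\ge\log n$. With probability $1-O(1/n)$, all degrees are at most $4s$ and $\|\tilde K-\mathbb E\tilde K\|\le4\gamma\sqrt{s\log n}$.

*Proof.* Apply (a) and a union bound to the degrees. Apply (e) to the centered contributions of the pairs, with $B=\gamma$ and $v=\gamma^2s$. ∎

**Lemma IV.2 (Inverse on a path).** Let $\Pi$ be the adjacency matrix of the path on $T$ vertices, let $0<\zeta=O(T^{-2})$, and put $G=((2+\zeta)I+\Pi)^{-1}$. Then $0\prec G\preceq I/\zeta$, $|G_{T1}|\le G_{TT}$, and $(-1)^{T-1}G_{T1}=\Omega(1/T)$.

*Proof.* The first claim follows from $\|\Pi\|\le2$. The second follows from positivity and $G_{11}=G_{TT}$. Write $2+\zeta=2\cosh\vartheta$, so that $0<\vartheta\le\sqrt\zeta=O(1/T)$. Cramer's rule gives $G_{T1}=(-1)^{T-1}\sinh\vartheta/\sinh((T+1)\vartheta)$, which proves the third. ∎

### B. Access to the retained entries

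**Theorem IV.3 (The discarded entries are necessary).** For all large $n$ there are $s=O(\log^{18}n)$, $\gamma\in(0,1]$, a test point, and two distributions $\mathcal D_{\pm1}$ of labelled unit vectors in dimension $O(\log n)$ with the following properties. Draw a uniform sign $b$, then $n$ independent examples from $\mathcal D_b$, and then a uniform pattern.

1. With probability $1-o(1)$, the instance is quantum-efficient, $\delta\ge1/2$, and $\mathrm{sign}\,F=b$.
2. A randomized algorithm making $Q\ge1$ row queries outputs $b$ with probability at most $\frac12+O(Q^2s^2/n)$.

*Proof.* Let $T$ be the least odd integer with $T\ge\log_2n$, and put $D=2400T$ and $s=T^{18}$. For each example draw, independently and uniformly, a group $l_i\in[T]$, a sign $\eta_i$, and a vector $\xi_i\in\{\pm1\}^D$. With $\mathbf e_0,\dots,\mathbf e_T$ the standard basis of $\mathbb R^{T+1}$, set
$$\mathbf x_i=\frac{\big(\xi_i,\ \eta_i(\mathbf e_{l_i-1}+\mathbf e_{l_i})\big)}{\sqrt{D+2}},\qquad\mathbf x_*=(0,\mathbf e_T).$$
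Let $y_i=b\eta_i$ if $l_i=1$, and let $y_i$ be an independent uniform sign otherwise. Then
$$(D+2)\,\mathbf x_i\cdot\mathbf x_j=w_{ij}:=\xi_i\cdot\xi_j+c_{ij}\eta_i\eta_j,\qquad c_{ij}=\max(2-|l_i-l_j|,0).$$
Also $k_i=\hat k(\eta_i/\sqrt{D+2})$ if $l_i=T$, and $k_i=0$ otherwise.

Let $S$ be a sum of $D$ independent uniform signs. Hoeffding's inequality gives $\Pr[|S|>D/20]\le2e^{-3T}$. So with probability $1-O(1/n)$,
$$|w_{ij}|\le D/10\quad\text{for all }i\ne j, \tag{S6}$$
which implies $\delta\ge1/2$.

*Choice of shrinkage.* For $|c|\le2$, let $\Phi(c)=\mathbb E\hat k((S+c)/(D+2))$ and $J_c=(\Phi(c)-\Phi(-c))/2$. All moments of $S$ are nonnegative, so $\Phi$ is a power series with nonnegative coefficients. Thus $J_1\ge\beta_1/(D+2)$ and $J_2\ge2J_1$. The combination $J_2-2J_1$ vanishes on quadratic kernels. Taylor's theorem on the event $|S|\le D/20$, and the tail bound off it, give $J_2-2J_1=O(D^{-3})$.

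Set $g=T^3/J_1=O(T^4)$ and $\gamma=g/s$. For $B=J_2I+J_1\Pi$,
$$I+\frac gTB=T^2\big((2+\zeta)I+\Pi\big),\qquad\zeta=T^{-2}+\frac{J_2-2J_1}{J_1},$$
and $T^{-2}\le\zeta=O(T^{-2})$. Let $\psi$ be the first column of the inverse of this matrix. By Lemma IV.2, $\|\psi\|\le1$ and $\psi_T=\Omega(T^{-3})$ is positive.

*Proof of part 1.* Given the data, $\mathbb E\tilde K=I+\frac gn(K-I)$ with $K\succeq0$. By Lemma IV.1, with probability $1-O(1/n)$ the degrees are at most $4s$ and the fluctuation is $O(g\sqrt{T/s})=o(1)$. On this event $\tilde K\succeq I/2$.

Consider the trial solution $\alpha_i=y_i\mathbf 1[l_i\ne1]+b\eta_i\psi_{l_i}$, which has $|\alpha_i|\le2$. Averaging over an example $j\ne i$ gives
$$\mathbb E_j[\hat k(\mathbf x_i\cdot\mathbf x_j)\alpha_j]=\frac{b\eta_i}T(B\psi)_{l_i},\qquad\text{so}\qquad\alpha_i+g\,\mathbb E_j[\hat k(\mathbf x_i\cdot\mathbf x_j)\alpha_j]=y_i .$$
Given example $i$, the off-diagonal part of $(\tilde K\alpha)_i$ is a sum of $n-1$ independent terms, each with second moment at most $4\gamma^2s/n$. Therefore
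$$\mathbb E(\tilde K\alpha-\mathbf y)_i^2\le4g^2/s+4g^2/n^2=O(T^{-10}).$$
By Markov's inequality, $\|\tilde K\alpha-\mathbf y\|\le T^{-19/4}\sqrt n$ with probability $1-o(1)$. When this holds and $\tilde K\succeq I/2$, we have $|F-\frac1n\sum_ik_i\alpha_i|\le2T^{-19/4}$.

The terms $k_i\alpha_i$ are bounded and, given $b$, independent. With $\rho=(D+2)^{-1/2}$, their mean satisfies
$$b\,\mathbb E[k_i\alpha_i\mid b]=\frac{\psi_T}T\cdot\frac{\hat k(\rho)-\hat k(-\rho)}2\ge\frac{\psi_T\beta_1\rho}T=\Omega(T^{-9/2}).$$
By Chebyshev's inequality, $bF=\Omega(T^{-9/2})$ with probability $1-o(1)$. This proves part 1.

*Proof of part 2.* We may assume that no row is queried twice. Call an index *seen* once it has been queried or returned. The expected number of seen indices is at most $Q(s+1)$. When a new row $i$ is queried, each pair joining $i$ to an unqueried index is examined for the first time, and is retained with probability $s/n$ independently of the past. A cycle can appear only if such a pair joins $i$ to a seen index. So the revealed edges form a forest except with probability $Q^2s(s+1)/n$.

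Now condition on the pattern, the groups and the algorithm's coins. Strengthen the oracle so that it returns $w_e$ for each revealed edge $e$, and $\eta_i$ for each queried index in group $T$. Call a transcript *good* if its edge set $E$ is a forest and $|w_e|\le D/10$ on $E$. By the preceding paragraph and (S6), the unconditional probability of a bad transcript is $O(Q^2s^2/n)$ for either $b$.

Fix a good transcript, and let $\mathcal Q_1,\mathcal Q_T$ be its queried indices in groups $1$ and $T$. Along a forest, the entrywise products $\xi_i\circ\xi_j$ are independent and uniform. Writing $\pi$ for the probability mass function of $S$, the probability of the transcript is a factor independent of $b$ times
$$\mathbb E_\eta\Big[\prod_{ij\in E}\pi(w_{ij}-c_{ij}\eta_i\eta_j)\prod_{i\in\mathcal Q_1}\mathbf 1[\eta_i=by_i]\prod_{i\in\mathcal Q_T}\mathbf 1[\eta_i=\eta_i^{\rm obs}]\Big].$$
Since $\pi(x+2)/\pi(x)=(D-x)/(D+x+2)$, the two possible values of each edge factor have ratio in $[3/5,5/3]$. The factor is thus proportional to
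$$1+\lambda_e\eta_i\eta_j=(1-|\lambda_e|)+2|\lambda_e|\,\mathbf 1[\eta_i\eta_j=\mathrm{sign}\,\lambda_e], \tag{S7}$$
where $|\lambda_e|\le1/4$, and $\lambda_e=0$ if $c_e=0$.

Let $Z_b$ be the expectation with the factors (S7). Expand their product, calling an edge *open* if its second term is chosen. This is the random-cluster expansion, and all its terms are nonnegative.

If no open path joins $\mathcal Q_1$ to $\mathcal Q_T$, flip the signs on every open component that meets $\mathcal Q_1$. This shows that the term is the same for both values of $b$.

The forest has at most $Q^2$ paths from $\mathcal Q_1$ to $\mathcal Q_T$. An open edge of nonzero weight changes the group by at most one, so a contributing path has at least $T-1$ edges. The second term in (S7) is pointwise at most half the whole factor. The terms in which a given path is open therefore sum to at most $2^{1-T}Z_b$. It follows that
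$$|Z_{+1}-Z_{-1}|\le Q^22^{1-T}(Z_{+1}+Z_{-1})\le\frac{2Q^2}n(Z_{+1}+Z_{-1}).$$
Sum over good transcripts and remove the conditioning. The two transcript distributions have total variation distance $O(Q^2s^2/n)$, which proves part 2. ∎

### C. Selective sparsity patterns

We use the following result of Bansal and Sinha [16, Theorem 1.3]. Fix an integer $p\ge2$. Let $H$ be the normalized Hadamard matrix of order $R=2^m$, let $Z_1,\dots,Z_p$ be diagonal sign matrices, and put
$$\mathrm{forr}=\frac1R\mathbf 1^TZ_pHZ_{p-1}\cdots HZ_1\mathbf 1 .$$
Distinguishing $\mathrm{forr}\ge2^{-5p}$ from $|\mathrm{forr}|\le2^{-5p-1}$ with constant advantage requires $\Omega((R/\log R)^{1-1/p})$ randomized queries to the signs.

**Theorem IV.4 (The exponent of selectivity is optimal).** Fix $p\ge2$ and let $s=\lceil\log^{15}n\rceil$. For all sufficiently large $r$ and all $n\ge sr$, there is a family of training sets in dimension $\mathrm{polylog}\,n$ with $\delta=\Omega(1)$, together with a test point, a shrinkage $\gamma$, a threshold and a retention probability, such that:

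1. Retaining each kernel entry above the threshold with that probability has sparsity $s$ and selectivity at most $r$.
2. Each member of the family is quantum-efficient with probability $1-O(1/n)$.
3. Any randomized algorithm that outputs $\mathrm{sign}\,F$ with probability at least $2/3$ on every member makes $\Omega((r/\log^2r)^{1-1/p})$ queries to examples and rows.

*Proof.* Let $T=(p-1)m+1$ and $V=2RT$, with $m$ maximal subject to $V\le6r$. Then $R=\Theta(r/\log r)$ and $T=O(\log n)$. Factor
$$Z_pH\cdots HZ_1=U_{T-1}\cdots U_1,$$
where each $U_t$ is a one-qubit Hadamard gate multiplied on each side by at most one $Z_j$. Each row and column of $U_t$ has two nonzero entries. These equal $\pm1/\sqrt2$, and each depends on at most two input signs.

*The graph.* We remove the signs by doubling the vertices, as in Ref. [21]. Take $V$ vertices $(t,a,\eta)\in[T]\times[R]\times\{\pm1\}$. Join $(t,a,+1)$ to $(t,a,-1)$. Join $(t,a,\eta)$ to $(t+1,a',\eta')$ when $\sqrt2\,(U_t)_{a'a}=\eta\eta'$. All degrees are at most $5$.

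The adjacency matrix $A$ preserves functions that are even in $\eta$ and functions that are odd in $\eta$. On even functions, $A\succeq-3I$. On odd functions,
$$A=-I+\sqrt2\,\mathcal U(\Pi\otimes I)\,\mathcal U^T,\qquad\mathcal U=\mathrm{diag}(I,\,U_1,\,U_2U_1,\,\dots).$$
Let $o_v=1$ for the vertices $v=(T,a,+1)$, and $o_v=0$ for all others. No two vertices with $o_v=1$ are adjacent.

*The examples.* Put $\varepsilon=\log^{-7}n$. Fix unit vectors $\mathbf c_0$, $\mathbf c_v$ for each vertex, $\mathbf c_{vv'}$ for each unordered pair of vertices, and $\mathbf c_i$ for each example, with all pairwise inner products at most $\varepsilon$ in magnitude. Random sign vectors in dimension $O(\varepsilon^{-2}\log n)$ provide such a system. Let $\mathbf x_*$ be a unit vector in one further coordinate. Fix a constant $\theta\in(0,1/24)$ so that $\chi_0:=\hat k(1-10\theta)\ge1/2$, and put $\chi_1=\hat k(1-\theta)$.

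Give each vertex a cluster of $n_0=\lfloor n/V\rfloor\ge s/12$ examples. For $i$ in cluster $v$, let $\mathbf x_i$ be the normalization of
$$\sqrt{1-12\theta}\,\mathbf c_0+\sqrt\theta\Big(\sqrt2\sum_{v'\sim v}\mathbf c_{vv'}+o_v\mathbf x_*+\sqrt{11-2\deg v-o_v}\;\mathbf c_v+\mathbf c_i\Big).$$
This vector has squared norm $1+O(\varepsilon)$. Leftover examples have $\mathbf x_i=\mathbf c_i$ and label $1$.

Up to $O(\varepsilon)$, the inner product of distinct examples is $1-\theta$ within a cluster, $1-10\theta$ between adjacent clusters, and between $0$ and $1-11\theta$ otherwise. Thus $\delta=\Omega(1)$, and the threshold $\hat k(1-21\theta/2)$ selects exactly the first two kinds of pair. Set $h_{ij}=V/6$ on these pairs and $h_{ij}=0$ elsewhere. A row has at most $6n_0$ such pairs, so Eq. (1) holds. This proves part 1.

*The matrix.* Define $g$ and $\gamma$ by
$$1/g=\sqrt2\,\chi_0(2+T^{-2})+\chi_0-\chi_1,\qquad g=\gamma\,\frac{sVn_0}{6n}.$$
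Then $1/g\in[0.9,5]$ and $\gamma=\Theta(1/s)$. Let $\bar K$ act as $I+g(\chi_1I+\chi_0A)$ on vectors that are constant on each cluster and zero on the leftovers. Let it act as the identity on their orthogonal complement.

Bounding row sums gives $\|\mathbb E\tilde K-\bar K\|=O(\varepsilon+1/n_0)$. By Lemma IV.1, with probability $1-O(1/n)$ all degrees are at most $4s$ and $\|\tilde K-\bar K\|=O(\varepsilon)$.

On even functions, $\bar K\succeq g\chi_0(2\sqrt2-2)I$. On odd functions,
$$\bar K^{-1}=\frac1{\sqrt2\,g\chi_0}\,\mathcal U(G\otimes I)\,\mathcal U^T,$$
where $G$ is the matrix of Lemma IV.2 with $\zeta=T^{-2}$. Consequently $\|\tilde K^{-1}\|=O(T^2)$ and $\|\tilde K^{-1}-\bar K^{-1}\|=O(T^4\varepsilon)$.

*The output.* Put $\phi=\frac34\,2^{-5p}\,G_{T1}/G_{TT}\in[-1,1]$. Choose labels whose average on cluster $(t,a,\eta)$ is within $1/n_0$ of $\eta(\mathbf 1[t=1]-\phi\mathbf 1[t=T])$. On cluster $v$ we have $k_i=\hat k(\sqrt\theta)\,o_v+O(\varepsilon)$, and $k_i=0$ on the leftovers. Substituting in Eq. (2) gives
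$$F=\frac{n_0R}n\cdot\frac{\hat k(\sqrt\theta)}{\sqrt2\,g\chi_0}\;G_{T1}\Big(\mathrm{forr}-\tfrac34\,2^{-5p}\Big)+O(T^4\varepsilon).$$
Here $n_0R/n\ge1/(4T)$ and $|G_{T1}|=\Omega(1/T)$, while $T^4\varepsilon=o(T^{-2})$. Under the Forrelation promise, $|F|=\Omega(T^{-2})$ and its sign determines which case holds. Taking the family indexed by all inputs that satisfy the promise proves part 2.

Finally, the labels, test point and parameters do not depend on the input signs. Each example depends on $O(1)$ of them. Once a retention coin has been drawn for every pair, each row of $\tilde K$ also depends on $O(1)$ signs, since it involves only one cluster and its neighbors. A classical algorithm with $Q$ queries therefore decides Forrelation with $O(Q)$ queries and constant advantage. The bound of Bansal and Sinha gives part 3. ∎
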